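\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\col}[1]{\lVert #1\rVert_{\mathrm{c}}}

\title{Covariance Regression with an Unknown Basis:\\ Convex Recovery of a Random Span of Dimension $cd^2$\\ from One Gaussian Observation per Subject}
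\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear covariance regression when the basis matrices are unknown. Each of $n$ subjects supplies one centered Gaussian vector in $\R^d$, with $d$ large. Its covariance is a common matrix plus an unobserved random combination of the identity and $p$ basis matrices. We show that a semidefinite program recovers the span of the basis, modulo the identity, exactly from the fourth cumulant. This holds for every coefficient distribution with a nonsingular covariance, in two cases: for every span that satisfies an explicit delocalization bound, which allows $p$ of order $d$, and for all but a fraction $e^{-d}$ of the spans of dimension $p\le cd^2$, where $c>0$ is an absolute constant. The order $d^2$ is optimal. It follows that a sum of squares of up to $cd^2$ Gaussian trace-free quadratic forms has, with high probability, only one positive semidefinite Gram matrix, which answers a question of Blomenhofer. For these spans and bounded covariances we also give a polynomial-time estimator with a non-asymptotic error bound. When the effects are well conditioned, its rate is minimax optimal and its sample size requirement is optimal up to a factor $\log d$.
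\end{abstract}

\section{Introduction}

Linear structure is one of the oldest tools for modeling a large covariance matrix \citep{And73}. In covariance regression, the matrix is expanded in basis matrices that are built from covariates \citep{Zou17} or from powers of the adjacency matrix of a network \citep{Lan18}. Later work has enlarged the basis \citep{Fan24,Gao24}. The linear covariance selection model of \citet{BP25} allows as many as $d^\kappa$ basis matrices, $\kappa\le 2$, for $d$ variables.

All of these methods take the basis as given. \citet{BP25} found that one gene network has different effects in two groups of mice. They also noted that the network is often unavailable, and they proposed estimating the structure together with its effects. The first observation suggests a route to the second. A single covariance matrix cannot determine a basis, since it spans a linear model by itself. Effects that vary between subjects can. We therefore consider independent subjects with
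\begin{equation}\label{eq:model}
Y_i\mid\Sigma_i\sim N_d(0,\Sigma_i),\qquad \Sigma_i=\Sigma_0+\alpha_iI+\sum_{j=1}^p\theta_{ij}B_j,\qquad i=1,\ldots,n,
\end{equation}
where only the $Y_i$ are observed. We ask how large $p$ can be if the span of the $B_j$ is to be learned, and how many subjects are needed.

With repeated observations of each $\Sigma_i$, the span can be estimated from the individual sample covariances \citep{SW16}. One observation per subject is a different problem. The fourth cumulant of $Y_i$ shows only the symmetrization of the covariance of $\Sigma_i$, which discards about two thirds of its coordinates. For standardized coefficients and $\alpha_i=0$, the task is to find the span of the quadratic forms $x^\top B_jx$ from the single polynomial $\sum_j(x^\top B_jx)^2$.

The closest earlier results concern finite Gaussian mixtures, where $p$ is essentially the number of components. \citet{GHK15} find the span from fourth moments for $p$ up to about $\sqrt d$. \citet{BHKX22} reach $p\approx d$ with sixth moments and $p\approx d^2$ with twelfth moments, both up to logarithms; see also \citet{GKS20}. These results allow smoothed parameters, but they use the finiteness of the mixture. \citet{Blo23} proposed finding the span from the sum of squares by semidefinite programming. He proved that this works on open sets of instances with $p\le d-1$. On the basis of experiments with Gaussian trace-free forms, he asked whether a sum of order $d^2$ squares can have a unique sum-of-squares representation. \citet{OT24} proved generic uniqueness among representations with $p$ squares for $p\le d$. The dual object that certifies uniqueness is a degree-four pseudo-expectation. For the purpose of proving lower bounds, \citet{HK22} constructed such objects for $d^2/\mathrm{polylog}(d)$ random quadratic equations.

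We show that fourth moments and a convex program suffice up to the largest possible order of $p$. Our main result, Theorem \ref{th:regular}, constructs an exact dual certificate for all but an exponentially small fraction of the spans with $p\le cd^2$. It also does so for every sufficiently delocalized span. The certificate depends on the span alone, so recovery holds for all coefficient distributions at once, however badly conditioned (Theorem \ref{th:exact}). When $p\ge d^2/10$ and the model is not saturated, there are coefficient distributions under which almost no basis has an identifiable span (Proposition \ref{prop:nonid}). For bounded covariances we obtain an estimator with an explicit rate (Theorem \ref{th:rate}), and a matching lower bound for well-conditioned effects (Theorem \ref{th:lower}).

The certificate is the least squares certificate of \citet{CR09}, expanded in a Neumann series. The difficulty is to bound every term of the series in spectral norm without losing a logarithm, although the measurement operator is deterministic. We show by induction that each term is a Lipschitz and rotation-equivariant function of the span. Equivariance controls its mean, and concentration of measure controls its fluctuation.

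Section \ref{sec:model} defines the model and the estimators. Section \ref{sec:theory} states the assumptions and results, and Section \ref{sec:app} applies them to networks and to sums of squares. Section \ref{sec:disc} discusses what remains open. All proofs are in Appendix \ref{sec:proofs}.

\section{Linear covariance model with an unknown basis}\label{sec:model}

\subsection{Model and estimator}

We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm of matrices and tensors, and $\norm{\cdot}_2$ for the spectral norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $d$ exceeds a sufficiently large absolute constant.

Let $\bS$ be the space of symmetric $d\times d$ matrices with zero trace, and let $N=d(d+1)/2-1$ be its dimension. The orthogonal projection of a square matrix $X$ onto $\bS$ is denoted by $X^\circ$. In \eqref{eq:model}, the vectors $(\alpha_i,\theta_i)$ are i.i.d.\ with finite second moments. Since $\Sigma_0$ and the intercept are free, we may assume that these vectors are centered and that the $B_j$ are linearly independent elements of $\bS$. The targets are
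\[
L=\operatorname{span}\{B_1,\ldots,B_p\},\qquad M=\sum_{j,k=1}^p\E[\theta_{ij}\theta_{ik}]\,B_j\otimes B_k .
\]
Here $A\otimes D$ is the tensor with entries $A_{ab}D_{ce}$, and a tensor $H$ of order four acts on matrices by $(HX)_{ab}=\sum_{c,e}H_{abce}X_{ce}$. Thus $M$ is the covariance operator of $\Sigma_i^\circ$. It belongs to the space $\bO$ of self-adjoint operators on $\bS$. Its range is contained in $L$, and equals $L$ when $\theta_i$ has a nonsingular covariance. The individual $B_j$ are defined only up to a change of basis.

Let $\sym$ denote averaging over all permutations of the four indices. A tensor $T$ is \emph{harmonic} if $T=\sym T$ and $TI=0$. Harmonic tensors form a subspace of $\bO$. Let $\cH$ be the orthogonal projection onto it, and put
\[
\cA H=3\cH H,\qquad \Psi H=\cA H-H\qquad\text{for }H\in\bO .
\]
Both maps are self-adjoint, $\cA^2=3\cA$, and $\norm{\Psi H}\le2\norm H$. By Wick's formula, the fourth cumulant of $Y_i$ is
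\[
\E Y_i^{\otimes4}-3\sym(\Sigma_0\otimes\Sigma_0)=3\sym\E[(\Sigma_i-\Sigma_0)\otimes(\Sigma_i-\Sigma_0)] .
\]
The projection $\cH$ annihilates $I\otimes D$ and $D\otimes I$, so it removes the intercept. The harmonic part of the cumulant is therefore $K=\cA M$. We estimate it by
\[
\hat K=\cH\Big(\frac1n\sum_{i=1}^nY_i^{\otimes4}-3\sym(S\otimes S)\Big),\qquad S=\frac1n\sum_{i=1}^nY_iY_i^\top .
\]
This gives a matrix regression $\hat K=\cA M+\varepsilon$ with a singular design. We fit it by minimizing
\begin{equation}\label{eq:convex}
\frac16\norm{\hat K-\cA H}^2+\lambda\tr H\qquad\text{over }H\in\bO,\ H\succeq0,\qquad\text{with }\lambda=\frac{d^2}{\sqrt{pn}} .
\end{equation}
The penalty is the $\ell_1$-norm of the eigenvalues. Let $\tilde M$ be any feasible point whose objective value is within $d^4/n$ of the minimum.

\subsection{Implementation scheme}\label{ssec:impl}

\subsubsection*{The harmonic projection}

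For a symmetric matrix $J$, define
\[
\Gamma(J)=\frac{4}{d+4}J-\frac{2\tr J}{(d+2)(d+4)}I,\qquad\text{so that}\quad\norm{\Gamma(J)}_2\le\frac6d\norm J_2 .
\]

\begin{proposition}\label{prop:formula}
If $T=\sym T$ and $X\in\bS$, then $(\cH T)X=(TX-\Gamma(TI)X)^\circ$. If $H=\sum_rA_r\otimes D_r\in\bO$ with $A_r,D_r\in\bS$, then
\begin{equation}\label{eq:psi}
(\Psi H)X=2\Big(\sum_rA_rXD_r-\Gamma(J)X\Big)^\circ,\qquad J=\sum_rA_rD_r .
\end{equation}
\end{proposition}

Hence \eqref{eq:convex} is an explicit semidefinite program of size polynomial in $d$.

\subsubsection*{Refitting}

A second stage sharpens the estimate. It uses a lower bound $\gamma>0$ on the eigenvalues of $M$ on $L$. Split the sample into two halves. From the first half compute a starting value $\bar M$, which is either $\tilde M$ or simply $\hat K$. Let $\bar P$ project onto the eigenvectors of $\bar M$ with eigenvalue at least $\gamma/2$, let $\bar Q$ be the complementary projection, and put $\bar\cT=\{H\in\bO:\bar QH\bar Q=0\}$.

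For $H\in\bar\cT$, let $a$ be the block $\bar PH\bar P$, viewed on the range of $\bar P$, with all eigenvalues below $\gamma/2$ raised to $\gamma/2$. Let $b$ be the block $\bar QH\bar P$ with all singular values above $\gamma/100$ lowered to $\gamma/100$. Put $g(H)=ba^{-1}b^\top$, which is the remaining block of a low-rank completion. With $\hat K$ now computed from the second half, start at $H_0=0$ and iterate
\[
H_{t+1}=\argmin_{H\in\bar\cT}\norm{\hat K-\cA(H+g(H_t))} .
\]
The final estimator is $\hat M=H_t+g(H_t)$ at $t=\lceil\log n\rceil$. We estimate $L$ by the span of its $p$ leading eigenvectors, and denote the projection onto that span by $\hat P$. Every step is a least squares problem or a spectral decomposition, so the procedure runs in polynomial time.

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

Let $P$ be the orthogonal projection of $\bS$ onto $L$, and let $Q$ be the complementary projection. Put $\cT=\{H\in\bO:QHQ=0\}$. The orthogonal projection onto $\cT$ is $\cP H=H-QHQ$.

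\begin{assumption}\label{as:bd}
$0\preceq\Sigma_i\preceq I$ almost surely.
\end{assumption}

\begin{assumption}\label{as:reg}
The span $L$ is \emph{regular}, which means that
\begin{enumerate}
\item[(i)] $\norm{\cP\Psi H}\le\norm H/2$ for all $H\in\cT$;
\item[(ii)] the unique $Z\in\cT$ with $\cP\cA Z=P$ satisfies $\norm{Q(\cA Z)Q}_2\le1/2$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:gap}
$M\succeq\gamma P$.
\end{assumption}

\begin{assumption}\label{as:spec}
$\norm{\Psi M}_2\le\gamma/200$.
\end{assumption}

Assumptions \ref{as:bd} and \ref{as:gap} imply $p\gamma\le\tr M\le d$. Assumption \ref{as:reg} concerns the span alone. Assumption \ref{as:spec} is used only to reduce the sample size.

\begin{remark}
Some condition on $L$ is necessary even for $p=2$. The two sides of the identity
\[
(x_1x_2+x_3x_4)^2+(x_1x_3-x_2x_4)^2=(x_1x_2-x_3x_4)^2+(x_1x_3+x_2x_4)^2
\]
give different spans with the same fourth cumulant.
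\end{remark}

\subsection{Results}

For an orthonormal basis $F_1,\ldots,F_p$ of $L$, put
\[
\sigma^2=\Big\lVert\sum_{j=1}^pF_j^2\Big\rVert_2,\qquad\delta=\frac{\sqrt{p+d}}{d}.
\]
The number $\sigma^2$ does not depend on the choice of the basis.

\begin{theorem}\label{th:regular}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] Every span with $\sigma^2\le1/20$ is regular. Moreover, $\norm{\Psi M}_2\le3\sigma^2\norm M_2$ for every $M\in\bO$ with range in $L$.
\item[(b)] Let $p\le cd^2$. Fix a $p$-dimensional subspace $L_1\subset\bS$ and $M_1\in\bO$ with range in $L_1$. Let $O$ be a uniformly distributed rotation of $\bS$, and put $L=OL_1$ and $M=OM_1O^\top$. With probability at least $1-e^{-d}$, the span $L$ is regular and $\norm{\Psi M}_2\le C\delta\norm M_2$.
\end{enumerate}
\end{theorem}

In part (b), $L$ is uniformly distributed among the $p$-dimensional subspaces of $\bS$. If $\norm M_2\le\kappa\gamma$, then Assumption \ref{as:spec} follows from $\sigma^2\le1/(600\kappa)$ in case (a), and from $p+d\le cd^2/\kappa^2$ in case (b).

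\begin{theorem}\label{th:exact}
Suppose Assumption \ref{as:reg} holds, and let $M\succeq0$ be any operator with range in $L$.
\begin{enumerate}
\item[(a)] $M$ is the unique minimizer of $\tr H$ over $\{H\in\bO:H\succeq0,\ \cA H=\cA M\}$.
\item[(b)] $M$ is the only positive semidefinite operator $H$ on the space of all symmetric matrices with $\sym H=\sym M$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (a), two models with regular spans and the same first four moments have the same $M$. Part (b) says more when $\alpha_i=0$. Consider any mixture of centered Gaussian distributions with the same first four moments as $Y_i$, with no restriction on its structure. Its mixing distribution must have covariance operator $M$, and hence must be supported on $\Sigma_0+L$.
\end{remark}

The order $d^2$ in Theorem \ref{th:regular} cannot be improved by using more moments or more computation.

\begin{proposition}\label{prop:nonid}
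Suppose $p<N$ and $pN-\binom p2>\binom{d+3}4$. The second inequality holds whenever $d^2/10\le p<N$. Let $\Sigma_0=I/2$ and $\alpha_i=0$, and let $\theta_i$ be uniform on a sufficiently small centered ball. For almost every $(B_1,\ldots,B_p)\in\bS^p$, there are arbitrarily close bases with a different span that give exactly the same distribution of $Y_i$.
\end{proposition}

We turn to finite samples. Write $v=1+\norm M_2$.

\begin{theorem}\label{th:rate}
Suppose Assumptions \ref{as:bd} and \ref{as:reg} hold. Then $\E\norm{\tilde M-M}\le Cd^2\sqrt{p/n}$.

Suppose also that Assumption \ref{as:gap} holds. Let $0<\nu<1$, and assume one of the following:
\begin{enumerate}
\item[(i)] the starting value is $\tilde M$, and $n\ge Cpd^4/(\nu\gamma)^2$;
\item[(ii)] the starting value is $\hat K$, Assumption \ref{as:spec} holds, and $n\ge Cvd^2\log d/(\nu\gamma)^2$.
\end{enumerate}
Then, with probability at least $1-\nu$,
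\[
\norm{\hat M-M}^2\le\frac{C}{\nu^2}\,\frac{vpd^2}{n},\qquad\norm{\hat P-P}^2\le\frac{C}{\nu^2}\,\frac{vpd^2}{n\gamma^2}.
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Let $p\le cd^2$, $0<\gamma\le cd/p$ and $n\ge1$. For every estimator $\check P$ there is a model that satisfies Assumptions \ref{as:bd}--\ref{as:spec} and $\norm M_2\le4\gamma$, under which
\[
\norm{\check P-P}^2\ge cp\,\min\Big\{1,\frac{(1+\gamma)d^2}{n\gamma^2}\Big\}
\]
with probability at least $1/64$. The same holds for $\norm{\check M-M}^2/\gamma^2$ and every estimator $\check M$.
\end{theorem}

\begin{remark}
On the class of models in Theorem \ref{th:lower}, the two theorems give the same rate. The sample size in case (ii) is within a factor $\log d$ of what any method needs to make $\norm{\check P-P}^2/p$ small. At the largest possible signal level, $\gamma\asymp d/p$, this sample size is of order $p(p+d)$, up to the logarithm.
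\end{remark}

\section{Application to networks and sums of squares}\label{sec:app}

\subsection{Unknown networks}

Suppose $\norm{B_j}_2\le w$ and the Gram matrix $(\ip{B_j}{B_k}/d)_{j,k}$ has smallest eigenvalue at least $\tau$. Conditions of this type are already imposed in covariance regression with a known basis \citep{Gao24}. They give $\sum_jF_j^2\preceq(\tau d)^{-1}\sum_jB_j^2$. By Theorem \ref{th:regular}(a), the span is regular whenever
\[
p\le\frac{\tau d}{20w^2}.
\]
No randomness of the basis is needed. One may take $B_j=(A^j)^\circ$ for an unobserved adjacency matrix $A$, which is the model of \citet{Lan18} with subject-specific effects. One may also take the adjacency matrices of $p$ edge-disjoint $k$-regular networks. Then $w=\tau=k$, and the condition is $pk\le d/20$.

\subsection{Unique sum-of-squares representations}

A Gram matrix of a quartic form $f$ is a self-adjoint operator $H$ on the symmetric matrices with $f(x)=\ip{xx^\top}{H(xx^\top)}$. Two operators represent the same form exactly when they have the same symmetrization. The span of independent standard Gaussian elements of $\bS$ is uniformly distributed. Theorems \ref{th:regular}(b) and \ref{th:exact}(b) therefore answer the question in Section 1.4 of \citet{Blo23} on unique representability.

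\begin{corollary}
Let $G_1,\ldots,G_p$ be independent standard Gaussian elements of $\bS$, with $p\le cd^2$. With probability at least $1-e^{-d}$, every sum of squares of linear combinations of the forms $x^\top G_jx$ has exactly one positive semidefinite Gram matrix.
\end{corollary}

\section{Discussion}\label{sec:disc}

When effects vary between subjects, the basis of a covariance regression need not be supplied in advance. One observation per subject determines every regular span, and most spans are regular up to a constant fraction of the saturated dimension.

Several restrictions remain. The constant $c$ is not optimized, and we do not locate the exact threshold for convex recovery. Beyond $p$ of order $d$, regularity is proved for most spans and not for a prescribed one. For badly conditioned effects, the sample size in Theorem \ref{th:rate}(i) is polynomial but probably far from optimal. Conditional normality is used to separate variation in $\Sigma_i$ from kurtosis within a subject. Finally, the results are theoretical, and we report no numerical experiments.

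\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:formula}}

For symmetric $D$ and $X$,
\[
\sym(I\otimes D)X=\tfrac16\{\ip DXI+\tr(X)D+2DX+2XD\}.
\]
Take $D=\frac32\Gamma(TI)$. Then $(d+4)D+\tr(D)I=6TI$, so $T-\sym(I\otimes D)$ is harmonic. Since $\sym(I\otimes D)$ is orthogonal to all harmonic tensors, $\cH T=T-\sym(I\otimes D)$. Applying this to $X\in\bS$ and projecting onto $\bS$ gives the first formula. For the second, take $T=3\sym H$. Then $TX=HX+2\sum_rA_rXD_r$ for symmetric $X$, and $TI=2J$. \qed

\subsection{Proof of Proposition \ref{prop:nonid}}

The characteristic function of $Y_i$ is $\E\exp(-x^\top\Sigma_ix/2)$. Since $\theta_i$ is rotation invariant, it depends on the basis only through $\sum_j(x^\top B_jx)^2$, that is, through $\sym H$ for $H=\sum_jB_j\otimes B_j$.

The positive semidefinite operators of rank $p$ form a connected analytic manifold of dimension $pN-\binom p2$, with tangent space $\cT$ at $H$. The map from bases to this manifold is a submersion. Symmetric tensors form a space of dimension $\binom{d+3}4$. By the usual dimension count \citep[see][]{OT24}, $\mathcal K=\{\Delta\in\cT:\sym\Delta=0\}$ is nonzero. Work on the open set of full measure where both $H\mapsto\sym H$ and $H\mapsto(\sym H,P)$ have maximal rank. There $\mathcal K$ and $\mathcal K_0=\{\Delta\in\mathcal K:Q\Delta=0\}$ have constant dimensions.

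Suppose $\mathcal K=\mathcal K_0$ at one point, and hence at all points. Differentiate a nonvanishing smooth local section $\Delta$ of $\mathcal K$ along a curve. We obtain $\sym\dot\Delta=0$ and $Q\dot\Delta=\dot P\Delta$. Thus $Q\dot\Delta Q=0$ and $\dot\Delta\in\mathcal K$. The restriction of $\dot P$ to $L$ can be any map from $L$ to $L^\perp\neq\{0\}$, so we can arrange $Q\dot\Delta\ne0$. This is a contradiction. Hence $\mathcal K\ne\mathcal K_0$. By the constant rank theorem, the fiber of $\sym$ through $H$ contains a curve along which the range changes.

Finally, $pN-\binom p2$ increases with $p\le N$. At $p=\lceil d^2/10\rceil$ it is $(0.045+o(1))d^4$, whereas $\binom{d+3}4=(1/24+o(1))d^4$. \qed

\subsection{Proofs of theoretical results}

\subsubsection*{Technical lemmas}

Every $H\in\cT$ has rank at most $2p$ and can be written as
\begin{equation}\label{eq:rep}
H=\sum_{j=1}^p(F_j\otimes D_j+D_j\otimes F_j),\qquad D_j=HF_j-\tfrac12PHF_j .
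\end{equation}
Here $\sum_j\norm{D_j}^2=\norm{QHP}^2+\frac14\norm{PHP}^2\le\frac12\norm H^2$.

On $(\R^d)^{\otimes3}$, let $P_{12}$ be the projection onto $L\otimes\R^d$, and let $P_{13}$ be the same projection with the last two factors exchanged. Define $\omega=\norm{P_{12}P_{13}}_2$. In coordinates,
\begin{equation}\label{eq:omega}
\omega=\sup\Big\{\sum_{j,k}\ip{F_jy_k}{F_kx_j}:x_j,y_k\in\R^d,\ \sum_j|x_j|^2=\sum_k|y_k|^2=1\Big\}.
\end{equation}
For $R\in\bO$, define $\mu(R)=\sup_{|x|=|y|=1}\norm{R(xy^\top)^\circ}$. The Cauchy--Schwarz inequality in \eqref{eq:omega}, and the identity $\sum_j|F_jx|^2=\sum_b\norm{P(xe_b^\top)^\circ}^2$, give
\begin{equation}\label{eq:compare}
\omega\le\sigma^2\le d\,\mu(P)^2 .
\end{equation}

\begin{lemma}\label{le:tangent}
For $H\in\cT$, we have $\norm{\cP\Psi H}\le(4\omega+16\sigma^2/d)\norm H$.
\end{lemma}

\begin{proof}
Since $\cP\Psi$ is self-adjoint on $\cT$, it suffices to bound $|\ip H{\Psi H}|$. Let $\pi$ exchange the second and third indices. By \eqref{eq:psi},
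\[
\ip H{\Psi H}=2\ip H{\pi H}-2\ip{\Gamma(J)}J .
\]
Write $H=H'+H''$ for the two sums in \eqref{eq:rep}. The factors from $L$ occupy positions $\{1,2\}$ in $H'$, $\{3,4\}$ in $H''$, $\{1,3\}$ in $\pi H'$ and $\{2,4\}$ in $\pi H''$. In each of the four inner products that make up $\ip H{\pi H}$, the two pairs share one position and leave one position unused. Fix the unused index, apply the definition of $\omega$, and sum over that index by Cauchy--Schwarz. Each inner product is then at most $\omega\sum_j\norm{D_j}^2$ in absolute value. Thus $|\ip H{\pi H}|\le2\omega\norm H^2$.

Next, $J=\sum_j(F_jD_j+D_jF_j)$ satisfies $\norm J^2\le4\sigma^2\sum_j\norm{D_j}^2\le2\sigma^2\norm H^2$. The result follows because $0\le\ip{\Gamma(J)}J\le4\norm J^2/d$.
\end{proof}

\begin{lemma}\label{le:test}
Let $X\in\bS$ with $\norm X=1$, and define $\Theta_X\in\bO$ by $\Theta_XD=(XDX)^\circ$. For all $H,R\in\bO$,
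\[
|\ip X{(\Psi H)X}|\le2|\ip H{\Theta_X}|+\frac{12}{\sqrt d}\norm H,\qquad\norm{R\Theta_X}\le\mu(R).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, $\ip X{(\Psi H)X}=2\ip H{\Theta_X}-2\tr(\Gamma(J)X^2)$. Since $J_{ab}=\sum_cH_{accb}$, we have $\norm J\le\sqrt d\norm H$, and the first bound follows. For the second, extend $\Theta_X$ to all square matrices by the same formula. Let $(\xi_a,u_a)$ be the eigenpairs of $X$. In the orthonormal basis $u_au_b^\top$,
\[
\norm{R\Theta_X}^2\le\sum_{a,b}\xi_a^2\xi_b^2\norm{R(u_au_b^\top)^\circ}^2\le\mu(R)^2.\qedhere
\]
\end{proof}

\subsubsection*{Large deviation}

We use four published inequalities.
\begin{enumerate}
\item[(F1)] If $O$ is uniform on $SO(N)$ and $f$ is $\ell$-Lipschitz for the Frobenius norm, then $\pr(|f-\E f|>t)\le2\exp(-cNt^2/\ell^2)$ \citep[Theorem 5.17]{Mec19}.
\item[(F2)] Let $X$ be a centered jointly Gaussian $m\times m$ matrix, $m\ge2$. Put $s^2=\max\{\norm{\E XX^\top}_2,\norm{\E X^\top X}_2\}$, and let $w^2$ be the largest eigenvalue of the covariance matrix of its entries. Then $\E\norm X_2\le C\{s+w(\log m)^{3/2}\}$. This is the norm bound of \citet{BBH23}, applied to the symmetric dilation of $X$.
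\item[(F3)] Independent centered symmetric $m\times m$ matrices, $m\ge2$, satisfy
\[
\E\Big\lVert\sum_iX_i\Big\rVert_2\le C\Big(\Big\lVert\sum_i\E X_i^2\Big\rVert_2\log m\Big)^{1/2}+C\big(\E\max_i\norm{X_i}_2^2\big)^{1/2}\log m
\]
\citep{Tro16}.
\item[(F4)] For $m\ge p$, the singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{DS01}.
\end{enumerate}
We also use the standard bound $\E\norm G_2^2\le Cd$ for a standard Gaussian symmetric matrix $G$, with or without the trace constraint.

In the next two lemmas, $L=OL_1$ as in Theorem \ref{th:regular}(b). Thus $P$, $Q$ and $\cT$ are functions of $O$, and $P$ is $2$-Lipschitz.

\begin{lemma}\label{le:omega}
If $p\le cd^2$, then $\pr(\omega>C\delta)\le e^{-2d}$.
\end{lemma}

\begin{proof}
Realize $L$ as the span of independent standard Gaussian $G_1,\ldots,G_p\in\bS$. For two such tuples, let $X(G,G')$ be the $pd\times pd$ matrix whose $(k,j)$ block is $G_jG_k'$. As in \eqref{eq:omega}, the bilinear form of $X(G,G)$ is the inner product of $\sum_jG_j\otimes x_j$ with an index permutation of $\sum_kG_k\otimes y_k$. If $V$ is the Gram matrix of the $G_j$, it follows that
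\begin{equation}\label{eq:gram}
\lambda_{\min}(V)\,\omega\le\norm{X(G,G)}_2\le\norm V_2 .
\end{equation}
The upper bound does not require zero traces.

We have $\E X(G,G)=(N/d)I$. Let $G'$ be an independent copy of $G$, and put $G^\pm=(G\pm G')/\sqrt2$. Then $X(G,G)-X(G',G')=X(G^+,G^-)+X(G^-,G^+)$, and $G^+$ and $G^-$ are again independent copies of $G$. By Jensen's inequality,
\[
\E\norm{X(G,G)}_2\le d+2\E\norm{X(G,G')}_2 .
\]
By Jensen's inequality again, the last expectation can only increase if we add independent Gaussian multiples of $I$. We may therefore take $G_j$ and $G_k'$ standard Gaussian in the space of all symmetric matrices, where $\E G_jAG_j=\frac12(\tr(A)I+A^\top)$.

Condition on $G'$, let $V'$ be its Gram matrix, and write $X=X(G,G')$ and $D=\sum_k(G_k')^2$. The matrix $\E X^\top X$ is block diagonal with blocks $\frac{d+1}2D$, and
\[
\E XX^\top=\tfrac p2\{V'\otimes I+X(G',G')\},
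\]
where $V'\otimes I$ is the Kronecker product. By \eqref{eq:gram}, $s^2\le d\norm D_2+p\norm{V'}_2$. Since $\norm X^2\le\norm D_2\sum_j\norm{G_j}^2$ for every $G$, we also have $w^2\le\norm D_2$. Now $\E\norm D_2\le Cpd$ and $\E\norm{V'}_2\le Cd^2$. Hence (F2) gives
\[
\E\norm{X(G,G)}_2\le Cd\sqrt p+C\sqrt{pd}\,(\log d)^{3/2}\le Cd\sqrt p .
\]
By Markov's inequality, (F4) and \eqref{eq:gram}, we have $\omega\le C\sqrt p/d$ with probability at least $1/2$. As a function of $O$, the quantity $\omega=\norm{P_{12}P_{13}}_2$ is $4$-Lipschitz. Thus (F1) gives $\E\omega\le C\sqrt p/d$, and then, with $t=C/\sqrt d$, the stated tail bound.
\end{proof}

A rotation $u\in SO(d)$ acts on $\bS$ by $\rho X=uXu^\top$, and $\rho$ is a rotation of $\bS$. Call an event $\Omega$ \emph{invariant} if it is preserved by every map $O\mapsto\rho O$. Call $R:\Omega\to\bO$ \emph{equivariant} if $R(\rho O)=\rho R(O)\rho^\top$. The map $P$ is equivariant, and both $\Psi$ and $\cP$ preserve equivariance. The next lemma is the key step.

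\begin{lemma}\label{le:key}
Let $\Omega$ be invariant with $\pr(\Omega)\ge3/4$. Let $R:\Omega\to\bO$ be equivariant and $\ell$-Lipschitz, with $R\in\cT$ and $\norm R_2\le\ell$ on $\Omega$. There is an absolute constant $C_1$ such that
\[
\mu(R)\le C_1\delta\ell,\qquad\norm{\Psi R}_2\le C_1\delta\ell
\]
on $\Omega$, outside a set of probability at most $3e^{-2d}$.
\end{lemma}

\begin{proof}
We start with two facts about an event $\Omega'$ of probability at least $1/2$. First, a real $\ell$-Lipschitz function $f$ on $\Omega'$ has an $\ell$-Lipschitz extension to the whole group. By (F1), the extension satisfies $|\E f-\E[f\mid\Omega']|\le2\E|f-\E f|\le C\ell/d$. Hence
\begin{equation}\label{eq:conc}
\pr\big(\Omega',\ |f-\E[f\mid\Omega']|>C\ell t/d\big)\le2e^{-t^2}\qquad\text{for }t\ge1 .
\end{equation}
Second, if $\Omega'$ is invariant, the conditional mean of an equivariant map commutes with every $\rho$. Since $SO(d)$ acts irreducibly on $\bS$, this self-adjoint operator is a multiple of the identity.

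\emph{Step 1: rank-one directions.} We have $\norm R^2\le2p\ell^2$. Thus $\E[R^2\mid\Omega]$ is a multiple of the identity with coefficient at most $2p\ell^2/N$. For fixed unit vectors $x,y$, the $\ell$-Lipschitz function $\norm{R(xy^\top)^\circ}$ therefore has conditional mean at most $C\ell\sqrt p/d$. Apply \eqref{eq:conc} with $t=3\sqrt d$ to all pairs from a $1/4$-net of the unit sphere, of size at most $9^d$. By bilinearity, $\mu(R)$ is at most twice the maximum over these pairs. So $\mu(R)\le C\delta\ell$ outside a set of probability $e^{-2d}$. The same argument applies to $P$. Let
\[
\Omega'=\Omega\cap\{\mu(R)\le C\delta\ell,\ \mu(P)\le C\delta\}.
\]
This event is invariant and has probability at least $1/2$.

\emph{Step 2: a smaller Lipschitz constant.} Fix a unit $X\in\bS$ and put $f_X=\ip X{(\Psi R)X}$. Take $O,O'\in\Omega'$, mark quantities at $O'$ with a prime, and put $h=\norm{O-O'}$ and $\Delta=R-R'$. By Lemma \ref{le:test},
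\[
|\ip{\cP\Delta}{\Theta_X}|\le\norm\Delta\,\norm{\cP\Theta_X}\le\ell h\sqrt2\,\norm{P\Theta_X}\le C\delta\ell h .
\]
Since $QRQ=Q'R'Q'=0$, we have
\begin{equation}\label{eq:normal}
-Q\Delta Q=(Q-Q')R'Q+Q'R'(Q-Q').
\end{equation}
Also $\norm{Q-Q'}\le2h$ and $\norm{R'Q\Theta_X}\le\mu(R')+\ell\mu(P)\le C\delta\ell$, and likewise with $Q'$ in place of $Q$. Therefore
\[
|\ip{Q\Delta Q}{\Theta_X}|\le2h\big(\norm{R'Q\Theta_X}+\norm{R'Q'\Theta_X}\big)\le C\delta\ell h .
\]
Now $\Delta=\cP\Delta+Q\Delta Q$ and $d^{-1/2}\le\delta$. Lemma \ref{le:test} shows that $f_X$ is $C\delta\ell$-Lipschitz on $\Omega'$.

\emph{Step 3: all directions.} The operator $\E[\Psi R\mid\Omega']$ is a multiple of the identity, and its Frobenius norm is at most $2\ell\sqrt{2p}$. Hence $|\E[f_X\mid\Omega']|\le2\ell\sqrt{2p/N}\le C\delta\ell$. Apply \eqref{eq:conc}, with the Lipschitz constant of Step 2 and $t=2d$, to every $X$ in a $1/4$-net of the unit sphere of $\bS$. The net has at most $9^N$ points, and $2\cdot9^Ne^{-4d^2}\le e^{-2d}$. Since $\norm{\Psi R}_2$ is at most twice the maximum of $|f_X|$ over the net, the proof is complete.
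\end{proof}

The last lemma concerns the sampling error $\varepsilon=\hat K-\cA M$ for a fixed model.

\begin{lemma}\label{le:noise}
Under Assumption \ref{as:bd}, $\E\norm\varepsilon^2\le Cd^4/n$. Put $r_n=d\sqrt{v/n}$. If $nv\ge d^2\log d$, then
\[
\E\norm\varepsilon_2\le Cr_n\sqrt{\log d},\qquad\E\norm{\varepsilon\Pi}\le Cr_n\sqrt p
\]
for every fixed orthogonal projection $\Pi\in\bO$ of rank $p$.
\end{lemma}

\begin{proof}
Put $V=S-\Sigma_0$. We have $\E|Y_i|^8\le Cd^4$, $\E\norm V^2\le Cd^2/n$ and $\E\norm V^4\le Cd^4/n^2$. Also $\norm{S\otimes S-\Sigma_0\otimes\Sigma_0}\le\norm V(2\sqrt d+\norm V)$. These give the first claim.

Let $W_i=(Y_iY_i^\top-\Sigma_0)^\circ$ and $\varepsilon_1=n^{-1}\sum_i(W_i\otimes W_i-\E W_i\otimes W_i)$. Let $T$ be the sample fourth cumulant minus the population one, so that $\varepsilon=\cH T$. By Proposition \ref{prop:formula}, $\varepsilon=\varepsilon_1-\varepsilon_2$, where
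\[
\varepsilon_2X=\ip{V}XV^\circ+\big(2SXS-2\Sigma_0X\Sigma_0+\Gamma(TI)X\big)^\circ .
\]
The matrix $TI$ is the difference between $n^{-1}\sum_i|Y_i|^2Y_iY_i^\top-\tr(S)S-2S^2$ and its population version. Thus $\E\norm{TI}_2\le Cd^2/\sqrt n+(d+2)\E[\norm V(2+\norm V)]$. Since $d^2/n\le v$ and $v\geq 1$,
\[
\E\norm{\varepsilon_2}_2\le C(d/\sqrt n+d^2/n)\le Cr_n .
\]
This is enough for the contribution of $\varepsilon_2$ to both bounds.

For a unit $X\in\bS$, we have $\E\ip{W_i}X^2=\ip X{MX}+2\E\tr(\Sigma_iX\Sigma_iX)\le2v$. Given $\Sigma_i$, the variable $\ip{W_i}X$ is a quadratic polynomial in a Gaussian vector, so its $L^4$ norm is at most three times its $L^2$ norm. Also $\E[\norm{W_i}^4\mid\Sigma_i]\le Cd^4$. The conditional Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:moment}
\E\big[\norm{W_i}^2\ip{W_i}X^2\big]\le Cd^2v .
\end{equation}
Summing \eqref{eq:moment} over an orthonormal basis of the range of $\Pi$ gives $\E\norm{\varepsilon_1\Pi}^2\le Cpr_n^2$. Finally, chi-squared tails give $\E\max_i\norm{W_i}^4\le C(d+\log n)^4$. By (F3) and \eqref{eq:moment},
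\[
\E\norm{\varepsilon_1}_2\le Cr_n\sqrt{\log d}+C\frac{(d^2+\log^2n)\log d}{n}\le Cr_n\sqrt{\log d}.
\]
The last step uses $d^2\log d\le nv$ and $\log^2n\le C\sqrt n$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:regular}}

Define $R_0=P$ and $R_{k+1}=-\cP\Psi R_k$. Under condition (i) of Assumption \ref{as:reg}, we have $\norm{R_k}\le2^{-k}\sqrt p$ and $Z=\sum_{k\ge0}R_k$. Since $QZQ=0$, condition (ii) then follows from
\begin{equation}\label{eq:goal}
\sum_{k\ge0}\norm{\Psi R_k}_2\le\frac12 .
\end{equation}

\emph{Part (a).} Condition (i) follows from Lemma \ref{le:tangent} and \eqref{eq:compare}. For a tuple of square matrices, put $\col{(D_j)}=\norm{\sum_jD_j^\top D_j}_2^{1/2}$. This is the spectral norm of the stacked matrices. For $H\in\cT$, let $\col H$ be the norm of the tuple in \eqref{eq:rep}. For every $H'\in\bO$, the matrices $PH'F_k$ are linear combinations of the $F_j$, with a coefficient matrix of norm at most $\norm{H'}_2$. Thus
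\begin{equation}\label{eq:mix}
\col{(PH'F_k)_k}\le\sigma\norm{H'}_2 .
\end{equation}
In particular, $\col P\le\sigma/2$ and $\col M\le\sigma\norm M_2/2$.

Let $H\in\cT$. For a unit $X\in\bS$, Cauchy--Schwarz gives $|\sum_j\ip{F_jX}{XD_j}|\le\sigma\col H$. Also $\norm J_2\le2\sigma\col H$. For $d\ge24$, formula \eqref{eq:psi} yields
\begin{equation}\label{eq:a1}
\norm{\Psi H}_2\le(4+24/d)\,\sigma\col H\le5\sigma\col H .
\end{equation}
This proves the bound on $\Psi M$.

For tuples $A,D$ of symmetric matrices and a unit vector $x$,
\[
\sum_k\Big|\sum_jA_jF_kD_jx\Big|^2\le\col A^2\sum_{j,k}|F_kD_jx|^2\le\col A^2\,\sigma^2\col D^2 .
\]
By \eqref{eq:psi}, $(\Psi H)F_k$ is the trace-free part of the symmetric matrix
\[
2\sum_j(F_jF_kD_j+D_jF_kF_j)-\Gamma(J)F_k-F_k\Gamma(J).
\]
The tuple of these matrices has norm at most $(4+24/d)\sigma^2\col H\le5\sigma^2\col H$. Removing traces at most doubles the norm of a tuple, because $\sum_k(\tr D_k/d)^2\le\sum_k\norm{D_k}^2/d\le\col D^2$. Together with \eqref{eq:rep}, \eqref{eq:mix} and \eqref{eq:a1}, this gives
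\[
\col{\cP\Psi H}\le(10+5/2)\,\sigma^2\col H\le13\sigma^2\col H .
\]
The sum in \eqref{eq:goal} is therefore at most $\frac52\sigma^2/(1-13\sigma^2)$, which is less than $1/2$ for $\sigma^2\le1/20$.

\emph{Part (b).} By taking $c$ small and $d$ large, we can make $\delta$ smaller than any given constant. Combine Lemma \ref{le:tangent}, inequality \eqref{eq:compare}, Lemma \ref{le:omega}, and Lemma \ref{le:key} with $R=P$. They show that the invariant event
\[
\Omega_0=\{\norm{\cP\Psi H}\le C_0\delta\norm H\text{ for all }H\in\cT\}
\]
has probability at least $1-4e^{-2d}$, for an absolute constant $C_0$. Condition (i) holds on $\Omega_0$.

Put $\ell_k=40\cdot2^{-k}$ and $\Omega_{k+1}=\Omega_k\cap\{\norm{\Psi R_k}_2\le C_1\delta\ell_k\}$. Every $R_k$ is equivariant, so these events are invariant. We claim that, for $0\le k\le d$,
\[
\pr(\Omega_k)\ge1-(4+3k)e^{-2d},\qquad\norm{R_k}_2\le2^{-k}\text{ on }\Omega_k,\qquad R_k\text{ is $\ell_k$-Lipschitz on }\Omega_k .
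\]
This holds for $k=0$. Assume it for some $k<d$. Lemma \ref{le:key} gives the bound on $\pr(\Omega_{k+1})$. On $\Omega_{k+1}$,
\[
\norm{R_{k+1}}_2\le2\norm{\Psi R_k}_2\le80C_1\delta\,2^{-k}\le2^{-k-1}.
\]
Take $O,O'\in\Omega_{k+1}$, and put $h=\norm{O-O'}$ and $\Delta=R_k-R_k'$. Then
\[
R_{k+1}'-R_{k+1}=\cP\Psi\cP\Delta+\cP\Psi(Q\Delta Q)+(\cP-\cP')\Psi R_k' .
\]
The first term has norm at most $C_0\delta\ell_kh$. By \eqref{eq:normal}, $\norm{Q\Delta Q}\le4h\norm{R_k'}_2$, so the second has norm at most $8\cdot2^{-k}h$. For the third, $(\cP-\cP')H=Q'HQ'-QHQ$ has norm at most $4h\norm H_2$, which gives the bound $4C_1\delta\ell_kh$. For small $\delta$, the three bounds sum to at most $20\cdot2^{-k}h=\ell_{k+1}h$. The claim follows.

On $\Omega_d$, we use the Frobenius bound for $k\ge d$ and obtain
\[
\sum_{k\ge0}\norm{\Psi R_k}_2\le80C_1\delta+2\sqrt p\sum_{k\ge d}2^{-k}\le\frac12 .
\]
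Thus $L$ is regular on $\Omega_d$. Finally, Lemma \ref{le:key} applies to $R=OM_1O^\top$ with $\ell=2\norm{M_1}_2$ and gives the bound on $\Psi M$. The total failure probability is at most $(3d+7)e^{-2d}\le e^{-d}$. \qed

\subsubsection*{Proof of Theorem \ref{th:exact}}

We have $\cA Z=P+Q(\cA Z)Q\preceq P+\frac12Q$ and $\ip{\cA Z}M=\tr M$. Hence every $H\succeq0$ in $\bO$ satisfies
\begin{equation}\label{eq:cert}
\tr H-\tr M\ge\ip Z{\cA(H-M)}+\tfrac12\tr(QHQ).
\end{equation}
Write $|H|_{\cA}=\ip H{\cA H}^{1/2}$. This is a seminorm, and by condition (i),
\begin{equation}\label{eq:semi}
|H|_{\cA}\le\sqrt3\,\norm H\text{ on }\bO,\qquad|H|_{\cA}\ge\norm H/\sqrt2\text{ on }\cT .
\end{equation}
If $\cA H=\cA M$ and $\tr H\le\tr M$, then \eqref{eq:cert} forces $QHQ=0$. Thus $H-M\in\cT$, and \eqref{eq:semi} gives $H=M$. This proves (a).

For (b), write $H=\sum_rD_r\otimes D_r$ with $D_r$ symmetric, and put $H_1=\sum_rD_r^\circ\otimes D_r^\circ\in\bO$. Applying $\cH$ to $\sym H=\sym M$ gives $\cA H_1=\cA M$. For $x\sim N_d(0,I)$, we have $\E(x^\top Dx)^2=(\tr D)^2+2\norm D^2$. Averaging the common quartic form of $H$ and $M$ therefore gives
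\[
2\tr M=2\tr H_1+(1+2/d)\sum_r(\tr D_r)^2 .
\]
So $\tr H_1\le\tr M$, and $H_1=M$ by (a). The same identity now shows that every $\tr D_r$ is zero. Hence $H=H_1=M$. \qed

\subsubsection*{Proof of Theorem \ref{th:rate}}

\emph{The convex estimator.} Put $\Delta=\tilde M-M$, $x=|\Delta|_{\cA}$ and $y=\tr(Q\tilde MQ)$, so that $\norm{Q\Delta Q}\le y$. The error $\varepsilon$ is harmonic. Comparing the objective \eqref{eq:convex} at $\tilde M$ and at $M$ therefore gives
\[
\tfrac12x^2+\lambda\tr\Delta\le\ip\varepsilon\Delta+d^4/n\le\norm\varepsilon\,x+d^4/n .
\]
We have $|Z|_{\cA}^2=\ip ZP\le2p$, so \eqref{eq:cert} gives $\tr\Delta\ge-\sqrt{2p}\,x+y/2$. It follows that
\[
\tfrac14x^2+\tfrac12\lambda y\le\big(\norm\varepsilon+\lambda\sqrt{2p}\big)^2+d^4/n .
\]
By Lemma \ref{le:noise}, the right side has mean at most $Cd^4/n$. Thus $\E x\le Cd^2/\sqrt n$ and $\E y\le Cd^2\sqrt{p/n}$. By \eqref{eq:semi}, $\norm\Delta\le\sqrt2(x+\sqrt3y)+y$. This proves the first claim.

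\emph{The starting value.} Since $\gamma\le\min\{v,d\}$, either sample size condition implies $nv\ge Cd^2\log d$. So Lemma \ref{le:noise} applies to each half of the sample. In case (i), use the first claim. In case (ii), use $\hat K-M=\Psi M+\varepsilon$, Assumption \ref{as:spec} and Lemma \ref{le:noise}. In both cases, Markov's inequality gives
\[
\norm{\bar M-M}_2\le\gamma/100
\]
with probability at least $1-\nu/2$. Condition on a first half for which this holds.

By Weyl's inequality, $\bar P$ has rank $p$ and $\bar PM\bar P\succeq0.98\gamma\bar P$. Also $\norm{\bar QM\bar P}_2=\norm{\bar Q(M-\bar M)\bar P}_2\le\gamma/100$. Thus no truncation occurs at $H_*=M-\bar QM\bar Q$. Since $M$ has rank $p$, its Schur complement vanishes, and
\[
M=H_*+g(H_*).
\]
From $Q\bar M\bar P=Q(\bar M-M)\bar P$ we obtain $\norm{P-\bar P}_2=\norm{Q\bar P}_2\le1/50$. For $H\in\bar\cT$, this gives $\norm{QHQ}=\norm{QHQ-\bar QH\bar Q}\le\norm H/25$. By \eqref{eq:semi},
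\begin{equation}\label{eq:semi2}
|H|_{\cA}\ge\Big(\frac{24}{25\sqrt2}-\frac{\sqrt3}{25}\Big)\norm H\ge\frac12\norm H\qquad\text{for }H\in\bar\cT .
\end{equation}

\emph{The iteration.} Both truncations are Euclidean projections onto convex sets, so they are $1$-Lipschitz. After truncation, $\norm b_2\le\gamma/100$ and $\norm{a^{-1}}_2\le2/\gamma$. The identity
\[
g(H)-g(H')=(b-b')a^{-1}b^\top+b'a^{-1}(a'-a)(a')^{-1}b^\top+b'(a')^{-1}(b-b')^\top
\]
then shows that $g$ is $\frac1{20}$-Lipschitz.

Let $\varepsilon$ now be the error from the second half. Put $z=\sqrt2\norm{\varepsilon\bar P}$, which bounds the norm of its projection onto $\bar\cT$. Write $\Delta_t=H_t-H_*$. The normal equations give
\[
|\Delta_{t+1}|_{\cA}^2=\ip{\Delta_{t+1}}{\varepsilon}-\ip{\Delta_{t+1}}{\cA(g(H_t)-g(H_*))}.
\]
By \eqref{eq:semi} and \eqref{eq:semi2}, $\norm{\Delta_{t+1}}\le4z+\frac15\norm{\Delta_t}$. Since $\norm{\Delta_0}\le\tr M\le d$, we have $\norm{\Delta_t}\le5z+d/n$ at $t=\lceil\log n\rceil$. Also $\norm{\hat M-M}\le2\norm{\Delta_t}$. The projection $\bar P$ is independent of $\varepsilon$, so Lemma \ref{le:noise} gives $z\le Cr_n\sqrt p/\nu$ with probability at least $1-\nu/2$. This proves the bound for $\hat M$.

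Finally, $\hat P$ maximizes $\ip{\hat M}{\cdot}$ among projections of rank $p$. Hence
\[
\tfrac\gamma2\norm{\hat P-P}^2\le\ip M{P-\hat P}\le\ip{M-\hat M}{P-\hat P},
\]
and therefore
\begin{equation}\label{eq:dk}
\norm{\hat P-P}\le2\norm{\hat M-M}/\gamma .
\end{equation}
This gives the bound for $\hat P$. \qed

\subsubsection*{Proof of Theorem \ref{th:lower}}

Inequality \eqref{eq:dk} holds for any estimator of $M$ in $\bO$, so it suffices to treat $\check P$. We use Assouad's method with a Gaussian prior.

\emph{A family of models.} Identify a basis with the $N\times p$ matrix $U$ whose columns are the $B_j$, so that $U\theta=\sum_j\theta_jB_j\in\bS$. Let $\theta\sim N_p(0,I)$. For a small constant $\beta\le1/16$, define the closed convex set
\[
\mathcal U=\{U:\norm U_2^2\le3\gamma,\ \E\norm{U\theta}_2\le\beta\}.
\]
Put $\chi=\min\{1,(2-8\norm{U\theta}_2)_+\}$. For $U\in\mathcal U$, take $\Sigma_i=I/2+U\theta_i$, where $\theta_i$ has density proportional to $\chi^2$ with respect to $N_p(0,I)$. This law is symmetric, and $I/4\preceq\Sigma_i\preceq3I/4$.

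Let $\mathcal B=\{\norm{U\theta}_2\ge1/8\}$. Markov's inequality and Gaussian concentration give $\pr(\mathcal B)\le\min\{8\beta,e^{-c/\gamma}\}$. In particular, $\E\chi^2\ge1/2$. The covariance $\Lambda$ of $\theta_i$ satisfies
\[
\Lambda-I=\E[(\chi^2-1)(\theta\theta^\top-I)]/\E\chi^2 .
\]
Since $\E\ip A{\theta\theta^\top-I}^2\le2\norm A^2$, we get $\norm{\Lambda-I}\le8\sqrt\beta$. Thus
\begin{equation}\label{eq:close}
\norm{M-UU^\top}\le24\sqrt\beta\,\gamma .
\end{equation}

\emph{Hellinger distances.} Let $\phi$ be the density of $N_d(0,I/2+U\theta)$ on the event $\chi>0$, and put $f_U=\E[\chi^2\phi]$. The derivative of $\phi$ with respect to the covariance, in a direction $B$, is $\partial_B\phi=\frac12\ip B{\nabla^2\phi}$, where $\nabla$ acts on the observation. The covariance is at least $I/4$, so orthogonality of Hermite polynomials gives
\[
\int\ip T{\nabla^k\phi}^2/\phi\le k!\,4^k\norm T^2
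\]
for every tensor $T$ of order $k$. Along a segment in $\mathcal U$ with velocity $\dot U$, whose columns we denote by $\dot B_j$,
\[
\dot f_U=\E[2\chi\dot\chi\phi]+\E[\chi^2\partial_{\dot U\theta}\phi].
\]
For any term of the form $\E[\chi\xi]$, Cauchy--Schwarz gives $\int(\E[\chi\xi])^2/f_U\le\E[1_{\{\chi>0\}}\int\xi^2/\phi]$. Since $|\dot\chi|\le8\norm{\dot U\theta}1_{\mathcal B}$, the first term contributes at most
\[
C\norm{\dot U}^2\,\pr(\mathcal B)^{1/2}\le C\min\{1,\gamma\}\norm{\dot U}^2 .
\]
The second contributes at most $C\norm{\dot U}^2$. By Gaussian integration by parts in $\theta$, it also equals
\[
\E\Big[\chi^2\sum_j\partial_{B_j}\partial_{\dot B_j}\phi+2\chi\,\partial_{\dot U\nabla_\theta\chi}\phi\Big].
\]
Here $\norm{\sum_jB_j\otimes\dot B_j}^2\le3\gamma\norm{\dot U}^2$ and $|\nabla_\theta\chi|^2\le192\gamma$. So the second term also contributes at most $C\gamma\norm{\dot U}^2$. Integrating along the segment, we obtain
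\begin{equation}\label{eq:hell}
\big\lVert\sqrt{f_U}-\sqrt{f_{U'}}\big\rVert_{L^2}^2\le C\min\{1,\gamma\}\norm{U-U'}^2 .
\end{equation}
Since $\int f_U\ge1/2$, the same bound holds for the normalized densities, with a larger $C$. For $U\notin\mathcal U$, generate the data from the nearest point of $\mathcal U$. Then the bound holds for all $U$ and $U'$.

\emph{The prior.} Let $U=\sqrt{2\gamma/N}\,G$, where $G$ is an $N\times p$ standard Gaussian matrix. Let $G_1$ consist of its first $\lceil N/2\rceil$ rows and $G_2$ of the others. Call $G$ \emph{good} if
\begin{itemize}
\item $U\in\mathcal U$, and the squared singular values of $U$ lie in $[3\gamma/2,3\gamma]$;
\item the smallest singular value of $G_1$ is at least $\sqrt N/2$;
\item the range of $U$ is regular, and $\norm{\Psi(UU^\top)}_2\le\gamma/400$.
\end{itemize}
Fix $\beta$ so that $48\sqrt\beta\le1/400$. By \eqref{eq:close}, a good $G$ gives a model that satisfies Assumptions \ref{as:bd}--\ref{as:spec} and $\norm M_2\le4\gamma$. The mean of $\norm{U\theta}_2$ over $G$ and $\theta$ is at most $C\sqrt{\gamma p/d}$, and the law of $UU^\top$ is invariant under rotations of $\bS$. By Markov's inequality, (F4) and Theorem \ref{th:regular}(b), $G$ is good with probability at least $63/64$ when $c$ is small.

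\emph{Testing single entries.} Let $\check G_2$ be any estimator of $G_2$ from the data and $G_1$. Put
\[
\tau^2=c\min\{1,(1+\gamma)d^2/(n\gamma^2)\},\qquad c\le1 .
\]
Fix all entries of $G$ except one entry of $G_2$. Let $q(x)$ be the probability that this entry is missed by at least $\tau$ when it equals $x$. For small $c$, \eqref{eq:hell} shows that the laws of the sample at $x$ and at $x+2\tau$ are within $1/2$ in total variation. Hence $q(x)+q(x+2\tau)\ge1/2$. With $\varphi$ the standard normal density,
\[
\int q\varphi\ge\frac14\int\min\{\varphi(x),\varphi(x+2\tau)\}\,dx\ge\frac1{16}.
\]
So, with probability at least $1/32$, at least a fraction $1/32$ of the entries of $G_2$ are missed. With probability at least $1/64$, therefore, $G$ is good and
\begin{equation}\label{eq:assouad}
\norm{\check G_2-G_2}^2\ge cNp\tau^2 .
\end{equation}

\emph{From the span to the entries.} Given $\check P$ and $G_1$, choose a matrix $\check G$ with first block $G_1$ and $\norm{\check G}_2\le2\sqrt N$, whose range projection $P'$ is closest to $\check P$. Let $\check G_2$ be its second block. If $G$ is good, then $G$ is a candidate, so $\norm{P'-P}\le2\norm{\check P-P}$.

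Write $Q\check G=\check G-GA$ for a $p\times p$ matrix $A$. Its first block is $G_1(I-A)$, so $\norm{I-A}\le2\norm{Q\check G}/\sqrt N$. It follows that
\[
\norm{\check G-G}\le\norm{Q\check G}+\norm G_2\norm{I-A}\le5\norm{Q\check G}\le10\sqrt N\,\norm{P'-P}.
\]
Together with \eqref{eq:assouad}, this shows that $G$ is good and $\norm{\check P-P}^2\ge cp\tau^2$ with probability at least $1/64$ under the prior. Hence the inequality holds with probability at least $1/64$ for some fixed good $G$. \qed

\end{document}
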